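# EXISTENCE CONDITIONS FOR CONVERGENT PROGRAMMING ALGORITHMS THAT USE APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a family of feasible constraint systems on $E^n$, we ask whether any algorithm is convergent, in Zangwill's sense, on all problems with these constraints. Algorithms are deterministic and read the data to arbitrary but finite accuracy. No computability is required of them, and the objective may involve one additional unconstrained variable.

For concave programs, a convergent algorithm exists if and only if each system can be replaced, continuously over the family, by one concave constraint that has the same feasible set and obeys the Kuhn-Tucker saddle point theorem. For arbitrary continuous programs, the replacement need not be concave but must obey a global error bound of Hoffman's type. In both cases, if any algorithm is convergent, then so is a regularized penalty method, and its entire sequence converges whenever an optimal point exists. The conditions hold for polynomial, semidefinite and strictly concave constraints. They can fail for two fixed concave constraints with a variable right-hand side.

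## Background and Summary

John [9] and Kuhn and Tucker [11] showed how an optimal point can be recognized. Zangwill [24] called this the static question and took up the dynamic one of how such a point is reached. He defined a convergent algorithm and gave necessary and sufficient conditions for a given procedure to be one. Roughly, the iterates must stay bounded exactly when a solution exists, and their limit points must then be solutions.

A prior question is left open. For which problems does a convergent algorithm exist at all? Convergence proofs usually assume either compactness or the existence of multipliers. Rockafellar's proximal method of multipliers [17] has a bounded primal-dual sequence exactly when a saddle point exists. The methods of Solodov [18] and of Latafat, Themelis, Villa and Patrinos [12] need no multipliers, but they assume a bounded optimal set and guarantee only that the distance to it tends to zero. Are multipliers merely a convenience of the known methods? Or must the static question have an answer of the Kuhn-Tucker kind before the dynamic question has any answer?

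This paper shows that the second alternative holds for deterministic algorithms working from approximate data. Suppose such an algorithm is convergent over a family of concave constraints for all concave objectives, one free variable being allowed. We deduce that the constraints can be rewritten, continuously over the family, so that the saddle point theorem is true. Conversely, such a rewriting yields an algorithm that converges to the optimal point of least norm whenever an optimal point exists. The same condition decides whether, for objectives with compact level sets, convergence of subsequences can be improved to convergence of the entire sequence. Without concavity, an error bound like that of Hoffman [8] takes the place of the saddle point theorem.

The closest earlier results concern a single system or a restricted kind of method. Gould and Tolle [6] found the weakest constraint qualification for the static question at one point of one system. Bertsekas [1] and Friedlander and Tseng [4] tied exactness of a given penalty or regularization to the existence of multipliers. Borwein and Wolkowicz [3] restore multipliers to a convex program by passing to a face, an operation that is discontinuous in the data. For convex bilevel programs, Giang-Tran and others [5] relate convergence guarantees to strong duality, and Zhang and others [25] prove finite-horizon impossibility results for zero-respecting methods. I know of no earlier constraint qualification shown to be necessary and sufficient for the existence of an algorithm.

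Several tools are borrowed. That solvability in the limit is a matter of Borel class is known from Vinokurov's work on regularization [21] and from learning theory [10]. Lemma 3 adapts the locking sequence argument of Blum and Blum [2]. The method of Theorem 1-a combines Zangwill's exact penalty [23] with Tikhonov's regularization [20]. The main new steps are Theorems 2, 5 and 6, which lead from an arbitrary algorithm back to a Lagrangean or an error bound.

## The Algorithm as a Procedure on Approximate Data

A *constraint system* is a vector $g=(g_1,\dots,g_m)$ of continuous real functions on $E^n$ whose feasible set $F(g)=\{x \mid g_i(x)\ge 0 \text{ for all } i\}$ is not empty. Let $\mathcal G$ be any family of such systems, with $n$ and $m$ fixed. For $g\in\mathcal G$ consider

$$(P)\qquad \text{maximize } f(x,t)\quad\text{subject to } g_i(x)\ge 0,\quad i=1,\dots,m,$$

where $t\in E^1$ is unconstrained. Write $z=(x,t)$. The *general problems over* $\mathcal G$ are those with $f$ any continuous function on $E^{n+1}$. The family is *concave* if every $g_i$ is concave. In that case the *concave problems over* $\mathcal G$ are those with $f$ concave. Optimal always means globally optimal.

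Functions, systems and problems carry the metrizable topology of uniform convergence on bounded sets. Closed subfamilies of $\mathcal G$ are closed relative to $\mathcal G$. An $F_\sigma$ set is a countable union of closed sets, and in a metric space every open set is one.

Let $r_g(x)=\max\{0,-g_1(x),\dots,-g_m(x)\}$, and let $d_g(x)$ be the distance from $x$ to $F(g)$. If $g^\nu\to g$, then

$$x^\nu\to x \ \text{ and }\ r_{g^\nu}(x^\nu)\to 0\quad\text{imply}\quad x\in F(g). \tag{1}$$

Applying (1) to nearest points gives

$$\liminf_\nu\, d_{g^\nu}(y)\ge d_g(y)\quad\text{for all } y. \tag{2}$$

We say that *the feasible set is continuous* on a subfamily if $d_g(y)$ is continuous in $g$ there, for every $y$. By (2) it is enough that $d_{g^\nu}(x)\to0$ whenever $g^\nu\to g$ within the subfamily and $x\in F(g)$.

The algorithms of [24] are meant for digital computers, which see the data only approximately. Accordingly, a *description* of a problem is a sequence whose $k$-th term consists of $m+1$ polynomials with rational coefficients. These differ from $f,g_1,\dots,g_m$ by less than $1/k$ on the closed ball of radius $k$ about the origin. A *segment* is a finite initial part of a description, possibly empty. It is *compatible* with a problem if it begins some description of that problem.

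There are countably many segments. By the Weierstrass theorem, compatibility amounts to finitely many strict inequalities between norms and constants, so the problems compatible with a segment form an open set. Along a description these open sets form a neighborhood base at the problem described.

A *procedure* assigns to each segment a finite list of points, in such a way that prolonging the segment can only add points at the end of the list. On a description it thus generates a sequence $z^k=(x^k,t^k)$. A procedure that stops is regarded as repeating its last point. The procedure may be designed for $\mathcal G$, and its memory and computing power are unlimited. Any deterministic method that asks for approximate function values, at points and to accuracies of its own choosing, is included.

## The Existence Conditions

Three degrees of convergence will be used. Each requirement is imposed on every description of every problem in the class at hand.

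a) A procedure is a *convergent algorithm* if its sequence is bounded exactly when an optimal point exists, and all limit points are then optimal.

b) It is *fully convergent* if the sequence converges to an optimal point when one exists, and $|z^k|\to\infty$ otherwise.

c) It is *adequate* if, whenever an optimal point exists, either the sequence is bounded and has an optimal limit point, or all but finitely many of its terms are optimal. Nothing is asked when no optimal point exists.

Plainly b) implies a), and a) implies c). Requirement a) is Zangwill's definition for a procedure operating on the pairs $(z^k,1/k)$, the solutions being the pairs $(z,0)$ with $z$ optimal. His definition also lets an algorithm stop at a solution, or enter the solution set and remain there. Requirement c) covers those cases too.

A *penalty* for $\mathcal G$ is a jointly continuous function $h:\mathcal G\times E^n\to[0,\infty)$ such that $h(g,x)=0$ exactly when $x\in F(g)$. The single constraint $-h(g,x)\ge0$ is then a rewriting of the system $g$. The violation $r_g(x)$ is a penalty. The distance $d_g(x)$ usually is not, since it can jump when $g$ changes.

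**Condition K** (for a concave family). There is a penalty $h$, convex in $x$, with the following property. If $\bar z$ is optimal for a concave problem $(f,g)$ over $\mathcal G$, then for some $\bar u\ge0$

$$f(x,t)-\bar u\,h(g,x)\le f(\bar z)\quad\text{for all }(x,t). \tag{3}$$

Inequality (3) says that $(\bar z,\bar u)$ is a saddle point of the Lagrangean of the rewritten problem.

**Condition H.** There is a penalty $h$, and for each $g\in\mathcal G$ a constant $C(g)$, such that

$$d_g(x)\le C(g)\,h(g,x)\quad\text{for all }x. \tag{4}$$

No uniformity is asked of $\bar u$ or $C(g)$, and the algorithm is not told their values.

## Sufficient Conditions

**Theorem 1.** a) If a concave family satisfies Condition K, there is a fully convergent algorithm for the concave problems over it. When an optimal point exists, the limit is the one of least norm.

b) If a family satisfies Condition H, there is a fully convergent algorithm for the general problems over it.

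**Proof.** Suppose every problem in a class admits a correct choice of some quantities, and that a correct choice remains correct for all nearby problems in the class. Then a procedure can make a correct choice. It reads the description until one choice is correct for all problems in the class compatible with the segment read. The choices below are of this kind because $h$ is continuous.

a) Choose $z^k$ to maximize $f(z)-kh(g,x)-|z|^2/k$ over $|z|\le k$, with an error less than $k^{-2}$. For feasible $z$ and $k\ge|z|$,

$$f(z^k)-kh(g,x^k)-|z^k|^2/k>f(z)-|z|^2/k-k^{-2}. \tag{5}$$

Along a convergent subsequence, (5) forces $h(g,x^k)\to0$ and $\lim f(z^k)\ge f(z)$. Thus every limit point is optimal. If there is no optimal point, it follows that $|z^k|\to\infty$.

Otherwise let $\bar z$ be the optimal point of least norm, which is unique by convexity. For $k\ge\max\{\bar u,|\bar z|\}$, inequalities (3) and (5) give $|z^k|^2<|\bar z|^2+1/k$. Hence $z^k\to\bar z$.

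b) Fix a continuous curve $\gamma$ mapping $[0,\infty)$ onto $E^{n+1}$, and put $R_k=k+2\max_{\tau\le k}|\gamma(\tau)|$. By uniform continuity choose $L_k\ge1$ with

$$|f(z)-f(z')|<k^{-2}+L_k|z-z'|\quad\text{for }|z|,|z'|\le R_k. \tag{6}$$

Choose $\tau_k\in[0,k]$ to maximize $f(z)-kL_kh(g,x)-\tau/k$, where $z=\gamma(\tau)$, with an error less than $k^{-2}$. Put $z^k=\gamma(\tau_k)$. If $\gamma(\tau)$ is feasible and $k\ge\tau$, then

$$f(z^k)-kL_kh(g,x^k)-\tau_k/k>f(\gamma(\tau))-\tau/k-k^{-2}. \tag{7}$$

As before every limit point is optimal, and $|z^k|\to\infty$ if no optimal point exists.

Otherwise let $\bar\tau$ be the least $\tau$ for which $\gamma(\tau)$ is optimal, and put $\bar z=\gamma(\bar\tau)$. Let $k\ge\max\{C(g),\bar\tau,|\bar z|\}$, and let $z'$ be a feasible point nearest to $z^k$. Then $|z'|\le R_k$, and $|z^k-z'|\le kh(g,x^k)$ by (4). From (6),

$$f(z^k)-kL_kh(g,x^k)\le f(z')+k^{-2}\le f(\bar z)+k^{-2}.$$

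Together with (7) this gives $\tau_k<\bar\tau+2/k$. Every limit point of $\{\tau_k\}$ is the parameter of an optimal point, and so is at least $\bar\tau$. Hence $\tau_k\to\bar\tau$ and $z^k\to\bar z$. Q.E.D.

The next two conditions mention no penalty and are easier to verify. For a concave family let

$$W_0=\{(g,x,c)\mid g\in\mathcal G,\ x\in F(g),\ c\in E^n,\ |c|\le1\},$$

which is closed in $\mathcal G\times E^n\times E^n$. Let $\mathcal N$ consist of the triples in $W_0$ for which $x$ maximizes $c\cdot y$ over $y\in F(g)$.

**Condition K′.** The set $\mathcal N$ is an $F_\sigma$.

**Condition H′.** The family $\mathcal G$ is a countable union of closed subfamilies on each of which the feasible set is continuous.

Two classical results will be needed. Hahn's theorem [7] concerns real functions on a metric space. It states that if an upper semicontinuous function lies below a lower semicontinuous one, then a continuous function lies between them. Michael's theorem [15] concerns a map $\Gamma$ from a metric space to the nonempty closed convex subsets of a Banach space. It states that $\Gamma$ has a continuous selection provided $\operatorname{dist}(e,\Gamma(g^\nu))\to0$ whenever $g^\nu\to g$ and $e\in\Gamma(g)$.

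**Theorem 2.** For a concave family, Condition K′ implies Condition K. For any family, Condition H′ implies Condition H, and if the family is concave the penalty can be taken convex in $x$.

**Proof.** Under K′ write $\mathcal N=\bigcup_{j\ge1}\mathcal N_j$ with each $\mathcal N_j$ closed. Passing to finite unions and intersecting with balls, we may assume $|x|\le j$ on $\mathcal N_j$. Define

$$\phi_j(g,y)=\max\big(\{0\}\cup\{c\cdot(y-x)\mid (g,x,c)\in\mathcal N_j\}\big).$$

Under H′ write $\mathcal G=\bigcup_{j\ge1}\mathcal G_j$ as in that condition. By (2) we may likewise assume $d_g(0)\le j$ on $\mathcal G_j$. Define $\phi_j(g,y)=d_g(y)$ for $g\in\mathcal G_j$, and $\phi_j(g,y)=0$ otherwise.

In both cases $\phi_j$ is upper semicontinuous in $g$. In the first case this follows from the closedness of $\mathcal N_j$ and the bounds on $x$ and $c$. Also $\phi_j$ has Lipschitz constant 1 in $y$, and

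$$0\le\phi_j(g,y)\le\min\{d_g(y),\,|y|+j\}.$$

The series $\phi=\sum_j2^{-j}\phi_j$ therefore converges uniformly in $g$ for each $y$. Its sum is upper semicontinuous in $g$, has Lipschitz constant 1 in $y$, and is at most $d_g(y)$. For a concave family it is convex in $y$.

It suffices to find a continuous $h$, convex in $y$ when the family is concave, with

$$\phi(g,y)\le h(g,y)\le d_g(y). \tag{8}$$

Indeed, under H′ such an $h$ is a penalty and satisfies (4) with $C(g)=2^j$ on $\mathcal G_j$. Under K′, each $(g,x,c)\in\mathcal N$ has a number $u\ge0$ with

$$c\cdot(y-x)\le u\,h(g,y)\quad\text{for all }y. \tag{9}$$

If $y\notin F(g)$, take for $x$ the nearest feasible point and for $c$ the unit vector along $y-x$. Then (9) gives $h(g,y)>0$, so $h$ is a penalty. At an optimal point $\bar z=(\bar x,\bar t)$, a concave $f$ has a supergradient $(c,0)$ with $c$ normal to $F(g)$ at $\bar x$ [16, Theorem 27.4]. Thus $f(y,t)\le f(\bar z)+c\cdot(y-\bar x)$, and (9), after scaling $c$, gives (3).

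When convexity is not required, (8) follows from (2) and Hahn's theorem on $\mathcal G\times E^n$. Assume from now on that the family is concave.

Consider the Banach space of continuous functions on $E^n$ with finite norm $\|e\|=\sup_y|e(y)|/(1+|y|^2)$. Norm convergence implies uniform convergence on bounded sets. For functions with Lipschitz constant 1, pointwise convergence implies norm convergence. Let $\Gamma(g)$ be the set of convex functions $e$ with $\phi(g,\cdot)\le e\le d_g$. It is closed and convex, and it contains $d_g$. We verify the remaining hypothesis of Michael's theorem.

Let $g^\nu\to g$ and fix $x^0\in F(g)$. We first prove a one-sided form of Wijsman's theorem [22] on the continuity of conjugation. If $\ell\le d_g$ is affine and $\delta>0$, then for all large $\nu$ there is an affine $\ell^\nu$ with

$$\ell^\nu\le d_{g^\nu}\quad\text{and}\quad|\ell^\nu(y)-\ell(y)|\le\delta(1+|y-x^0|)\ \text{ for all }y. \tag{10}$$

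Let $D^\nu$ be the distance to the convex set $\{y\mid r_{g^\nu}(y)\le r_{g^\nu}(x^0)\}$. Then $D^\nu$ is convex, $D^\nu\le d_{g^\nu}$, and $D^\nu(x^0)=0$. By (1), $\liminf D^\nu\ge d_g$. The common Lipschitz constant makes this uniform on bounded sets.

Put $a=-\ell(x^0)\ge0$ and $R=(a+\delta)/\delta$. For large $\nu$ the convex function $D^\nu-\ell$ is at least $-\delta$ on $|y-x^0|\le R$, and it equals $a$ at $x^0$. Outside this ball, convexity along rays gives

$$D^\nu(y)-\ell(y)\ge-(a+\delta)|y-x^0|/R=-\delta|y-x^0|.$$

So the concave function $\ell(y)-\delta-\delta|y-x^0|$ lies below $D^\nu$ everywhere, and some affine function separates the two. Its gradient is within $\delta$ of that of $\ell$, and its value at $x^0$ is at least $\ell(x^0)-\delta$. Lowering it until equality holds at $x^0$ gives (10).

Now let $e\in\Gamma(g)$ and $\varepsilon>0$. Each affine minorant of $e$ lies below $d_g$, and so has Lipschitz constant at most 1. Hence $e$ does too, and there are affine minorants $\ell_1,\dots,\ell_q$ with $\|e-\max_i\ell_i\|<\varepsilon$. By (10), for large $\nu$ there are affine $\ell_i^\nu\le d_{g^\nu}$ with $\|\ell_i^\nu-\ell_i\|<\varepsilon$. Put

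$$e^\nu=\max\{\phi(g^\nu,\cdot),\ell_1^\nu,\dots,\ell_q^\nu\}\in\Gamma(g^\nu).$$

By upper semicontinuity, $\max\{\phi(g^\nu,\cdot),e\}\to e$ pointwise, and hence in norm. Therefore $\|e^\nu-e\|<3\varepsilon$ for large $\nu$. Michael's theorem supplies a continuous selection $g\mapsto h(g,\cdot)\in\Gamma(g)$, which satisfies (8). Q.E.D.

## Necessary Conditions for Existence

We now start from an algorithm about whose workings nothing is known. The first lemma turns its limiting behavior into a property of the data.

Let $W$ be a metric space, let $w\mapsto p_w$ be a continuous assignment of problems, and fix a procedure. A *test* is a sequence of closed sets $T_k\subset W\times E^{n+1}$. A description of $p_w$ *passes* the test if $(w,z^k)\in T_k$ for every generated point $z^k$.

**Lemma 3.** Given tests numbered $M=1,2,\dots$, there are $F_\sigma$ sets $D_M\subset W$ such that

i) if $w\in D_M$, then some description of $p_w$ passes test $M$, and

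ii) if every description of $p_w$ passes at least one test, then $w$ lies in some $D_M$.

**Proof.** For a segment $\pi$, let $U_\pi$ be the open set of $w$ for which $\pi$ is compatible with $p_w$. Let $D_{M,\pi}$ consist of those $w\in U_\pi$ for which every description of $p_w$ beginning with $\pi$ passes test $M$.

If $w\in U_\pi\setminus D_{M,\pi}$, some prolongation $\pi'$ of $\pi$ is compatible with $p_w$ and yields a point $z^k$ with $(w,z^k)\notin T_k$. Both facts persist for $w'$ near $w$. So $U_\pi\setminus D_{M,\pi}$ is open, and $D_{M,\pi}$ is an $F_\sigma$. Put $D_M=\bigcup_\pi D_{M,\pi}$. Then i) holds.

Suppose $w$ lies in no $D_M$. Then any segment compatible with $p_w$ has a strictly longer compatible prolongation that fails any prescribed test. Prolonging successively for $M=1,2,\dots$ produces a description that fails every test. This proves ii). Q.E.D.

The next lemma uses the free variable to make an arbitrarily small improvement in the objective visible. With $s_+=\max\{s,0\}$, define

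$$\Phi(s,t)=4s-\max\big\{s_+^3,\ \sqrt{s^2+t^2}-t\big\}. \tag{11}$$

This function is concave, and it is strictly increasing in $s$ for $s\le1$.

**Lemma 4.** Let a continuous function $s_w\le1$ on $E^n$ and a constraint system $g^w$ depend continuously on $w\in W$. Suppose that

$$\sigma(w)=\max\{s_w(x)\mid x\in F(g^w)\}$$

is attained, nonnegative and upper semicontinuous. If some procedure is adequate for the problems $p_w$ with objective $\Phi(s_w(x),t)$ and constraints $g^w$, then $\{w\mid\sigma(w)=0\}$ is an $F_\sigma$.

**Proof.** Write $\sigma=\sigma(w)$. A feasible $(x,t)$ is optimal exactly when $s_w(x)=\sigma$ and $\sqrt{\sigma^2+t^2}-t\le\sigma^3$. The last inequality means

$$t\ge0\ \text{ if }\sigma=0,\qquad t\ge\tfrac12(\sigma^{-1}-\sigma^3)\ \text{ if }\sigma>0. \tag{12}$$

In particular every $p_w$ has an optimal point.

Let test $M$ require, for each $k$, that $t^k\le M$ or $s_w(x^k)\le0$. If $\sigma=0$, every description passes some test, since its sequence is either bounded or eventually optimal. If $0<\sigma<1/(2M+1)$, then by (12) all optimal points lie in the open set where $t>M$ and $s_w(x)>0$. The sequence must enter that set, so no description passes test $M$. Lemma 3 now gives

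$$\{w\mid\sigma(w)=0\}=\bigcup_M\Big(D_M\cap\{w\mid\sigma(w)<1/(2M+1)\}\Big).$$

The sets intersected with $D_M$ are open, so the union is an $F_\sigma$. Q.E.D.

**Theorem 5.** a) If some procedure is adequate for the concave problems over a concave family, then Condition K′ holds.

b) If some procedure is adequate for the general problems over a family, then Condition H′ holds.

**Proof.** a) For $w=(g,x,c)\in W_0$ put $g^w=g$ and

$$s_w(y)=c\cdot(y-x)-|y-x|^2. \tag{13}$$

This function is concave and at most $1/4$, so $\Phi(s_w(y),t)$ is concave. Since $s_w(x)=0$, the maximum $\sigma(w)$ is nonnegative and is attained within distance 1 of $x$. By (1) it is upper semicontinuous. As $F(g)$ is convex, $\sigma(w)=0$ exactly when $w\in\mathcal N$. Lemma 4 applies.

b) Let $S$ be the set of functions $s$ on $E^n$ with Lipschitz constant at most 1 and $0\le s(y)\le\exp(-|y|)$. It is convex, and it is compact in the supremum norm. In $S$, pointwise convergence is uniform. Put

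$$Q(g)=\{s\in S\mid s=0\text{ on }F(g)\},$$

a nonempty compact convex set.

For $w=(g,s)\in\mathcal G\times S$ take $s_w=s$ and $g^w=g$. The uniform decay of $S$ and (1) show that $\sigma$ is attained and upper semicontinuous. By Lemma 4,

$$\{(g,s)\mid s\in Q(g)\}=\bigcup_jC_j\quad\text{with each }C_j\text{ closed}.$$

Every $s\in Q(g)$ satisfies $s\le d_g$. So if $g^\nu\to g$, then (2) gives

$$\min\{s,d_{g^\nu}\}\in Q(g^\nu)\quad\text{and}\quad\min\{s,d_{g^\nu}\}\to s. \tag{14}$$

For $U$ in a countable base of $S$, let $\mathcal G_{j,U}$ consist of those $g$ for which

$$Q(g)\cap U\ne\emptyset\quad\text{and}\quad\{g\}\times(Q(g)\cap U)\subset C_j.$$

Baire's theorem, applied in each $Q(g)$, shows that these sets cover $\mathcal G$. By (14) the first requirement is open in $g$ and the second is closed. Hence $\mathcal G_{j,U}$ is an $F_\sigma$, and it remains to show that the feasible set is continuous on it.

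Let $g^\nu\to g$ within $\mathcal G_{j,U}$, and put $s^\nu(y)=\min\{\exp(-|y|),d_{g^\nu}(y)\}$. Then $s^\nu\in Q(g^\nu)$. Let $s$ be the limit of any convergent subsequence of $\{s^\nu\}$. Choose $e\in Q(g)\cap U$ and, by (14), elements $e^\nu\in Q(g^\nu)$ tending to $e$. Fix $\lambda\in(0,1)$ so small that $(1-\lambda)e+\lambda s\in U$.

Far along the subsequence, $(1-\lambda)e^\nu+\lambda s^\nu$ lies in $Q(g^\nu)\cap U$. Since $C_j$ is closed, $(1-\lambda)e+\lambda s\in Q(g)$. Thus $s$ vanishes on $F(g)$. This holds for every limit point $s$, so $d_{g^\nu}(x)\to0$ for each $x\in F(g)$. Q.E.D.

The objectives in Lemma 4 have unbounded optimal sets. If instead the level sets $\{z\mid f(z)\ge\alpha\}$ are compact, a convergent algorithm exists whatever the constraints may be. One uses the method of Theorem 1-a with $h=r_g$, and (5) keeps the sequence bounded. It will now be shown that Condition K′ returns as soon as the entire sequence is required to converge.

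**Theorem 6.** Let $\mathcal G$ be concave. Suppose some procedure converges to an optimal point on every description of every concave problem over $\mathcal G$ whose objective has compact level sets. Then Condition K′ holds.

**Proof.** Let $A$ be the compact space of sign sequences $a=(a_1,a_2,\dots)$, $a_i=\pm1$. Define

$$\psi_a(s,t)=\sup_{i\ge1}\big\{2^{-i}s-4^{-i}(2+a_it)\big\},\qquad \Phi_a(s,t)=s-\psi_a(s,t)-(|t|-1)_+ .$$

The terms of the supremum tend to zero, so $\psi_a\ge0$. The function $\psi_a$ is convex, has Lipschitz constants $1/2$ in $s$ and $1/4$ in $t$, and depends continuously on $a$. Hence $\Phi_a$ is concave and strictly increasing in $s$.

Take $w=(g,x,c)\in W_0$, with $s_w$ as in (13) and $\sigma$ as before. Let $p_{w,a}$ have constraints $g$ and objective $\Phi_a(s_w(y),t)$. This objective is concave and has compact level sets. At an optimal point, $s_w(y)=\sigma(w)$ and $t$ minimizes $\psi_a(\sigma(w),\cdot)$ on $[-1,1]$. We claim that, for $\epsilon=\pm1$ and $q\ge1$,

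$$0<\sigma(w)<2^{-q}\ \text{ and }\ a_i=\epsilon\text{ for all }i>q\quad\text{force}\quad t=\epsilon. \tag{15}$$

Indeed, at $(\sigma(w),\epsilon)$ the terms with $i\le q$ are negative, while those with $i$ large are positive. So the supremum there is attained at some $i>q$. That term is strictly larger at every other $t\in[-1,1]$, which proves (15).

Apply Lemma 3 on $W_0\times A$ with the countably many tests "$\epsilon t^k\le1/2$ for all $k\ge M$," where $\epsilon=\pm1$ and $M\ge1$. Every convergent sequence passes one of them. Thus $W_0\times A$ is a union of closed sets $C_j$, each with a sign $\epsilon_j$, such that for $(w,a)\in C_j$ the problem $p_{w,a}$ has an optimal point with $\epsilon_jt\le1/2$.

For a finite sign sequence $\alpha$ of length $q(\alpha)\ge1$, let $W_{j,\alpha}$ be the set of $w$ such that $(w,a)\in C_j$ for every $a$ beginning with $\alpha$. These sets are closed. They cover $W_0$, by Baire's theorem in $A$. Continuing $\alpha$ with the constant sign $\epsilon_j$ and using (15), we see that $0<\sigma(w)<2^{-q(\alpha)}$ is impossible on $W_{j,\alpha}$. Therefore

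$$\mathcal N=\bigcup_{j,\alpha}\Big(W_{j,\alpha}\cap\{w\mid\sigma(w)<2^{-q(\alpha)}\}\Big),$$

which is an $F_\sigma$. Q.E.D.

**Corollary 6-1.** a) For the concave problems over a concave family, the following are equivalent:

i) Condition K holds.

ii) Condition K′ holds.

iii) A fully convergent algorithm exists.

iv) A convergent algorithm exists.

v) An adequate procedure exists.

vi) Some procedure converges to an optimal point whenever the objective has compact level sets.

b) For the general problems over any family, i) through v) are equivalent, with H and H′ in place of K and K′.

**Proof.** Theorem 2 gives ii) ⇒ i), and Theorem 1 gives i) ⇒ iii). The implications iii) ⇒ iv) ⇒ v) and iii) ⇒ vi) are immediate. Theorem 5 gives v) ⇒ ii), and in the concave case Theorem 6 gives vi) ⇒ ii). Q.E.D.

## Application of the Existence Conditions

The primed conditions can often be checked in a few lines. When they hold, Corollary 6-1 supplies both an algorithm and a rewriting of the constraints. When they fail, it excludes every procedure of the kind defined above.

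### Polynomial and Semidefinite Constraints

Given a family, let $\mathcal G_j$ consist of its members with

$$d_g(y)\le j(1+|y|)^j\,r_g(y)^{1/j}\quad\text{whenever }r_g(y)<1. \tag{16}$$

By (2) this subfamily is closed. If $g^\nu\to g$ within it and $x\in F(g)$, then (16) gives $d_{g^\nu}(x)\to0$. So Condition H′ holds whenever the $\mathcal G_j$ cover the family.

Luo and Luo [13] proved that every feasible polynomial system satisfies $d_g(y)\le C(1+|y|)^\beta r_g(y)^\alpha$ on $E^n$, for some $C,\alpha>0$ and $\beta\ge0$. Hence Condition H holds for the family of all feasible polynomial systems, of all degrees together.

Next let $g(x)$ be the least eigenvalue of a symmetric matrix $A_0+\sum_ix_iA_i$, and assume feasibility. The set $F(g)$ is also defined by the nonnegativity of the principal minors. A principal submatrix with negative determinant has an eigenvalue in $[-r_g(x),0)$, and its other eigenvalues are $O(1+|x|)$. The polynomial bound therefore yields (16) for some $j$.

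By Theorem 2, feasible linear matrix inequalities thus admit a penalty that is convex in $x$, continuous in the matrices, and satisfies the linear error bound (4). No constraint qualification is needed. Neither obvious candidate has all three properties. The distance is discontinuous in the matrices, and the violation $r_g$ may satisfy only a Hölder bound [19].

### Analytic Concave Constraints

For a feasible analytic system, each compact set admits a bound $d_g\le Cr_g^\alpha$ with $C,\alpha>0$ [14]. Consider the family of all such systems that are concave. Let $\mathcal N_j$ consist of the triples in $W_0$ with

$$c\cdot(y-x)\le j\,r_g(y)^{1/j}\quad\text{for }|y-x|\le1.$$

This set is closed, and it lies in $\mathcal N$ because $F(g)$ is convex. Every triple in $\mathcal N$ satisfies $c\cdot(y-x)\le d_g(y)$, and so lies in some $\mathcal N_j$. Condition K follows.

### Strictly Concave Constraints

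Let $\mathcal G$ consist of all feasible systems of strictly concave functions. Those with a strictly feasible point form an open subfamily. The feasible set is continuous there, since strictly feasible points are dense in $F(g)$ and remain feasible under small changes of $g$.

On the closed complement $F(g)$ is a single point, for the midpoint of two feasible points would be strictly feasible. By (1) this point depends continuously on $g$ on each closed subfamily where $d_g(0)\le j$. Hence Condition H holds.

Here the penalty cannot be a fixed function $\omega(r_g(x))$ of the violation. For $n=m=1$, the function $g$ may have maximum value zero at the origin and be so flat that $\omega(r_g(x))\le x^2$ nearby. Then (3) fails for the objective $x$, and (4) fails as well.

### Two Fixed Constraints with a Variable Right-Hand Side

For $b\in[0,1]$ let $\kappa(b)=1/q$ if $b$ is rational with least denominator $q$, and $\kappa(b)=0$ otherwise. This function is upper semicontinuous. For each $\beta\in[0,1]$ and $\lambda>\kappa(\beta)$, choose $\varepsilon_{\beta\lambda}\in(0,1]$ so that $\kappa(b)<\lambda$ whenever $(b-\beta)^2<\varepsilon_{\beta\lambda}$. Define a finite convex function on $E^2$ by

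$$\theta(x)=\max\Big\{x_1^2,\ \sup_{\beta,\lambda}\big[2\beta x_1-\beta^2+\varepsilon_{\beta\lambda}(x_2-\lambda)\big]\Big\}.$$

At $x_1=b$ the bracket exceeds $b^2$ by $\varepsilon_{\beta\lambda}(x_2-\lambda)-(b-\beta)^2$. This is never positive if $x_2\le\kappa(b)$. It is positive for $\beta=b$ and a suitable $\lambda$ if $x_2>\kappa(b)$. So the concave system $g^b$ given by

$$x_1\ge b,\qquad-\theta(x)\ge-b^2$$

has feasible set $\{b\}\times(-\infty,\kappa(b)]$.

The triple $(g^b,(b,0),(0,1))$ depends continuously on $b$, and it lies in $\mathcal N$ exactly when $b$ is irrational. The irrationals of $[0,1]$ are not an $F_\sigma$, so Condition K′ fails. No algorithm is convergent for the concave problems over this family, although only the right-hand side varies.

### The Two Conditions Compared

For a concave family H implies K, by Corollary 6-1. The converse is false. Let $c^i=(\cos(1/i),\sin(1/i))$. Choose $b_i<1$ so close to 1 that the caps $\{x\mid|x|\le1,\ c^i\cdot x\ge b_i\}$ are disjoint, lie in the open upper half-plane, and have diameters tending to zero. For $a$ in the Hilbert cube $[0,1]^\infty$ put

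$$g^a(x)=-\max\Big\{0,\ |x|-1,\ \sup_i2^{-i}a_i(c^i\cdot x-b_i)\Big\}.$$

This concave constraint depends continuously on $a$. Its feasible set is the unit disk with cap $i$ cut off whenever $a_i>0$.

The normal cone at a boundary point $x$ is generated by $x$ if $|x|=1$, together with $c^i$ if $a_i>0$ and $c^i\cdot x=b_i$. Away from $(1,0)$ this holds because at most one cap is involved locally. At $(1,0)$ it holds because feasible points of the circle approach from both sides. Each generator satisfies (9) with $h=r_g$, taking $u=1$ and $u=2^i/a_i$ respectively. Thus Condition K holds.

If H′ held, Baire's theorem would make the feasible set continuous on an open subset of the cube. A basic open subset leaves some coordinate $a_i$ unrestricted. But the distance from $c^i$ to the feasible set is zero at $a_i=0$ and at least $1-b_i$ for $a_i>0$. So this family has a convergent algorithm for its concave problems and none for its general problems.

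## Conclusion

For deterministic algorithms that work from approximate data, with one free variable allowed in the objective, the existence of a convergent algorithm is a constraint qualification. For concave programs it is the Kuhn-Tucker property, and for general programs it is Hoffman's bound, each taken up to a continuous rewriting of the constraints. In this setting a regularized penalty method succeeds on every family on which any method does.

Two of the restrictions cannot be removed. The first is the free variable. If all feasible sets lie in a known ball and the objective depends on $x$ alone, then maximizing $f-kr_g$ over that ball, with errors tending to zero, is always a convergent algorithm. Yet the family $g^b$ with the added constraint $x_2\ge-1$ violates K′. The second is finite accuracy, since one exact value of the first constraint reveals $b$ and with it the feasible set of $g^b$.

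Finally, Theorem 2 obtains the penalty from insertion and selection theorems. It gives no formula for it and no rate of convergence. Whether such a penalty can be evaluated efficiently, for instance for linear matrix inequalities, is not settled here.
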